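# Learning Smoothed Quadratic Transformations from Few Outputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the problem of recovering symmetric matrices $Q_1,\dots,Q_d\in\mathbb R^{r\times r}$ from samples $(x^\top Q_1x,\dots,x^\top Q_dx)$, where the seed $x\sim\mathcal N(0,I_r)$ is hidden. Chen, Li, Li and Zhang gave a polynomial-time algorithm for smoothed instances with $d=\widetilde\Omega(r^2)$ outputs. We show that $d\ge r^\gamma$ outputs suffice, for every constant $\gamma>0$. The base instance is arbitrary, and the relative size of the perturbation may be as small as $r^{-c\gamma^2}$. Our algorithm uses $r^{O(1/\gamma)}$ time and samples, and we prove that $r^{\Omega(1/\gamma)}$ samples are necessary. The main step shows that a semidefinite program recovers the traces of ordered products of the $Q_a$ from their averages over all orders.

## 1 Introduction

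A generative model turns a simple random seed into a complicated distribution. The simplest nonlinear example is a *quadratic transformation*
$$z=(x^\top Q_1x,\dots,x^\top Q_dx),\qquad x\sim\mathcal N(0,I_r).$$
The learner sees independent copies of $z$ and must find the $Q_a$ up to a common rotation.

Chen, Li, Li and Zhang [CLLZ23] showed that this takes exponentially many samples in the worst case. They also showed that polynomial time suffices if the $Q_a$ are randomly perturbed and $d=\widetilde\Omega(r^2)$. Theirs is the best published guarantee that we know of. It requires the $Q_a$ to span all symmetric matrices, so that $z$ is a lossless linear encoding of $xx^\top$. This leaves a basic question.

> *How many outputs does an efficient learner really need?*

### 1.1 Our Contributions

**An algorithm for few outputs.** Any fixed power of $r$ is enough. In particular, the seed can be polynomially longer than the output.

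**Theorem 1.1** (Informal, see Theorem 9.1). *Fix $\gamma\in(0,1]$ and let $r^\gamma\le d\le r^3$. Take any $d$ symmetric matrices of operator norm at most $1$, and add Gaussian perturbations of size $\rho\in[r^{-c\gamma^2},1]$. With overwhelming probability, the resulting transformation can be learned to error $\varepsilon$, in parameter distance and in Wasserstein distance, with $r^{O(1/\gamma)}/\varepsilon^2$ time and samples.*

Larger $d$ is already covered by [CLLZ23]. Their theorem remains stronger in one respect: when $d=\widetilde\Omega(r^2)$, it allows every inverse-polynomial $\rho$. Ours needs the exponent of $\rho$ to be small in terms of $\gamma$. We do not know whether this restriction is necessary.

**A matching lower bound.** The exponent $1/\gamma$ is optimal up to a constant factor.

**Theorem 1.2** (Informal, see Theorem A.1). *If $3\le d\le r^\gamma$ and $\gamma\le 1/10$, parameter learning requires $r^{\Omega(1/\gamma)}$ samples, even when $\rho=1$.*

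So polynomially many samples cannot suffice when $3\le d=r^{o(1)}$.

## 2 Generative Model and Inverse Problem

**Definition 2.1** (Smoothed networks). A *network* is a tuple $Q=(Q_1,\dots,Q_d)$ of symmetric $r\times r$ matrices. It is *$\rho$-smoothed* with base $\bar Q$ if $Q_a=\bar Q_a+\rho W_a/\sqrt r$. Here the $W_a$ are independent symmetric matrices with independent $\mathcal N(0,1)$ entries on and above the diagonal.

The perturbation has operator norm about $2\rho$. This is the scaling used in the smoothed analysis of [CLLZ23], although their definition writes $\rho/r$.

As in that paper, the *parameter distance* is
$$d_{\mathsf G}(Q,Q')=\min_{O\in O(r)}\max_a\|Q_a-OQ'_aO^\top\|_F .$$
Coupling the seeds shows that the Wasserstein distance is at most $\sqrt{d(r+2)}\,d_{\mathsf G}(Q,Q')$.

Let $y_1,\dots,y_d$ be noncommuting letters. For a real polynomial $f$ in these letters, $f_Q$ is its value at $y_a=Q_a$. For a word $w$, let $\bar w$ be the average of its $|w|!$ rearrangements.

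**Definition 2.2** (Recovery from symmetrized traces). Given numbers $s_w$ with $|s_w-\operatorname{Tr}\bar w_Q|\le\eta$ for all words up to a given length, find $\widehat Q$ with $d_{\mathsf G}(Q,\widehat Q)$ small.

Up to length three, symmetrization has no effect, and we obtain the tensor ring problem of [CLLZ23]. With $d=r^\gamma$ we need longer words, and then symmetrization hides the order of the factors.

## 3 Technical Overview

**Recovering the order.** Products of $O(1/\gamma)$ smoothed matrices span all $r\times r$ matrices. So if we knew the ordered traces $\operatorname{Tr}w_Q$, linear algebra would give $Q$. Our algorithm finds any positive, trace-like functional $\tau$ with the right symmetrized values. We must show that $\tau$ is close to the true trace.

**Tests built from the perturbation.** The analysis may use the rescaled perturbations $Z_a$, although the algorithm does not know them. Consider
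$$r\,\mathbb E_a\operatorname{Tr}(Z_{a_1}\cdots Z_{a_k})\,y_{a_1}\cdots y_{a_k}.$$
Any reordering of its letters, other than a rotation or reflection, gives a polynomial that is small on *every* feasible $\tau$. Hence the data nearly determine the value of this ordered polynomial, whatever the base is.

**From approximate to exact.** We define an error $\mathcal E$ that behaves like a squared distance between $\tau$ and the truth. Up to $O(\mathcal E)$, the functional $\tau$ is a first-order perturbation of the true trace. Suitable tests control $\mathcal E$, and we cancel their first-order terms with further tests on fresh groups of outputs. What remains is an inequality $\mathcal E\le o(1)\,\mathcal E+\mathrm{poly}(r)\,\eta$.

**Roadmap.** Section 6 reduces learning to Definition 2.2. Section 7 solves that problem under deterministic conditions, Section 8 verifies them, and Section 9 combines the pieces. Appendix A proves the lower bound.

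## 4 Related Work

**Polynomial transformations and tensor rings.** The model and the moment approach come from [CLLZ23]; see also [LD20]. That paper also treats low-rank transformations of odd degree, which we do not consider. Tensor ring algorithms such as [ZZX+16, KLY21] receive ordered traces as input. In algebraic complexity, Kayal, Nair and Saha [KNS19] reconstruct random branching programs when the number of variables is at least quadratic in the width.

**Techniques.** Our program is a truncated tracial moment relaxation in the sense of Burgdorf and Klep [BK12]. Correcting a certificate with fresh randomness is Gross's golfing scheme [Gro11]. Section 7.2 is a quantitative form of Choi's multiplicative domain argument [Cho74]. The spectral gap in Section 8.2 is the quantum expander phenomenon [Has07]. We bound random tensors by iterating the noncommutative Khintchine inequality, following [HP93, BLNvH24]. The rounding step is a Hankel matrix method, as in [BBB+00].

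## 5 Preliminaries

We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the operator, Frobenius and nuclear norms. Also $\langle A,B\rangle=\operatorname{Tr}A^\top B$ and $\operatorname{tr}=\operatorname{Tr}/r$. Throughout, $m$ is a constant multiple of $8$, and $C_m$ denotes a constant depending only on $m$.

### 5.1 Noncommutative Polynomials

The involution $f\mapsto f^*$ reverses words. On matrices of polynomials it also transposes. The sum of the absolute values of the coefficients of $f$ is $\|f\|_1$. A polynomial is *symmetric* if it is a linear combination of the $\bar w$. We write $f\equiv g$ if $f-g$ is a linear combination of terms $uv-vu$ and $w-w^*$.

For a tuple $D$ of symmetric matrices, let $\partial_Df=\frac{d}{dt}f_{Q+tD}|_{t=0}$. Define symmetric matrices $\nabla_bf$ by $\operatorname{Tr}\partial_Df=\sum_b\langle\nabla_bf,D_b\rangle$, and put
$$\|\nabla f\|=\sum_b\|\nabla_bf\|=\max\{\operatorname{Tr}\partial_Df:\ \|D_b\|_*\le1\text{ for all }b\}.$$

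**Definition 5.1** (Splits). A *split* is an expression $f=\mathbb E_{i,j}T(i,j)\,u_iv_j$. Here $i,j$ are independent, finitely supported indices, and $u_i,v_j$ are words of length at most $2m$. Its *side matrices* are
$$A_i=\mathbb E_jT(i,j)(v_j)_Q,\qquad B_j=\mathbb E_iT(i,j)(u_i)_Q .$$
Its *side cost* is the largest norm of a side matrix. Its *cost* is the larger of the side cost and $\|T\|$, the norm of $T$ as a bilinear form on the two $L^2$ spaces. The seminorm $\|f\|_{\rm sp}$ is the infimum of the total cost over all ways of writing $f\equiv$ a sum of splits.

If all $\|Q_a\|\le1$, the product rule gives
$$\|\nabla f\|\le4m\cdot(\text{side cost})\quad\text{for a split},\qquad\text{and hence}\qquad\|\nabla f\|\le4m\|f\|_{\rm sp}.\tag{1}$$

**Definition 5.2** (Frames). Let $X=\mathbb E_i\,u_iM_i$, with words $u_i$ and matrices $M_i\in\mathbb R^{r\times r}$. It is an *$\alpha$-frame* if $\|M_i\|\le\alpha$ for all $i$, and $r\,\mathbb E_i\langle A,M_i\rangle^2\le\alpha^2\|A\|_F^2$ for all $A$. Put
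$$X^\sharp(A)=r\,\mathbb E_i\langle A,M_i\rangle(u_i)_Q,\qquad\|X^\sharp\|=\max_{\|A\|\le1}\|X^\sharp(A)\|,\qquad\{X,X'\}=r\operatorname{Tr}(XX'^*).$$

The class of $\alpha$-frames is closed under averaging, and under multiplication by letters and by scalar contractions. For an $\alpha$-frame $X$ and an $\alpha'$-frame $X'$, the polynomial $\{X,X'\}$ is a split with $T(i,j)=r\langle M_i,M'_j\rangle$. It satisfies
$$\|T\|\le\alpha\alpha',\qquad\text{side cost}\le\max(\alpha\|X'^\sharp\|,\ \alpha'\|X^\sharp\|).\tag{2}$$

### 5.2 Pseudo-Traces

A *pseudo-trace* is a linear functional $\tau$ on polynomials of degree at most $20m$ that respects $\equiv$ and satisfies
$$\tau(1)=r,\qquad\tau(f^*f)\ge0,\qquad\tau(f^*(1-y_a^2)f)\ge0$$
whenever the degrees permit. For a matrix $X$ of polynomials, $\|X\|_\tau^2=\sum\tau(X_{ij}^*X_{ij})$ defines a Hilbert seminorm with $\|X^*\|_\tau=\|X\|_\tau$. We will only apply it in degree at most $10m$.

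Call a matrix of polynomials *$\alpha$-bounded* if multiplying by it, on either side, increases $\|\cdot\|_\tau$ by a factor of at most $\alpha$. Words are $1$-bounded, and a scalar matrix $A$ is $\|A\|$-bounded. By Cauchy–Schwarz, a row or column $(\sqrt{p_i}\,u_i)_i$ is $1$-bounded for every probability vector $p$. A split is such a row, times a scalar matrix, times such a column. It is therefore $\|T\|$-bounded.

### 5.3 Matrix Concentration

The noncommutative Khintchine inequality [Pis03, §9.8] states the following. For $q\ge2$ and independent signs or standard Gaussians $g_j$, the $L^q$ norm of the Schatten $q$-norm of $\sum g_jA_j$ is at most $C\sqrt q$ times the larger Schatten $q$-norm of the block row and the block column $(A_j)_j$. Symmetrization and iteration give two standard consequences.

**Fact 5.3.** *Let $q\ge2$ exceed the logarithm of every dimension involved.*

1. *For independent random matrices $X_1,\dots,X_N$, the $L^q$ norm of $\|\frac1N\sum(X_j-\mathbb EX_j)\|$ is at most $C\sqrt{q/N}$ times that of $\max_j\|X_j\|$.*
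2. *Let $X=\sum_\alpha g^{(1)}_{\alpha_1}\cdots g^{(k)}_{\alpha_k}A_\alpha$, with independent standard Gaussians. The $L^q$ norm of $\|X\|$ is at most $(C\sqrt q)^k\max_{J\subseteq[k]}\|A_{[J]}\|$. Here $A_{[J]}$ is the block matrix $(A_\alpha)$ with block rows indexed by $\alpha_J$ and block columns by $\alpha_{J^c}$.*

## 6 From Samples to Symmetrized Traces

**Lemma 6.1.** *Suppose all $\|Q_a\|\le1$, and let $\eta\le1$. With $C_m(rd)^{O(m)}/\eta^2$ samples and time, we can estimate every $\operatorname{Tr}\bar w_Q$ with $|w|\le3m$ to within $\eta$, with probability $0.99$.*

*Proof.* For small $t$,
$$\log\mathbb Ee^{\langle t,z\rangle}=-\tfrac12\log\det\Big(I-2\sum_at_aQ_a\Big)=\sum_{k\ge1}\frac{2^{k-1}}k\operatorname{Tr}\Big(\sum_at_aQ_a\Big)^k.\tag{3}$$
So for $w=y_{a_1}\cdots y_{a_k}$, the joint cumulant of $z_{a_1},\dots,z_{a_k}$ is $2^{k-1}(k-1)!\operatorname{Tr}\bar w_Q$. This cumulant is a fixed polynomial in the moments of order at most $k$. All moments of order at most $6m$ are bounded by $C_mr^{6m}$. Chebyshev's inequality and a union bound finish the proof. ∎

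## 7 Recovery from Symmetrized Traces

Let $\mathcal I\subseteq[d]$, and let $(Z_a)_{a\in\mathcal I}$ be symmetric matrices. They appear only in the analysis. Define
$$E=\mathbb E_{a\in\mathcal I}\,y_aZ_a,\qquad\delta_b=y_bI-Q_b,\qquad Q_b^\circ=Q_b-\operatorname{tr}(Q_b)I,$$
$$X_{b,i}=E^i\delta_bE^{m-i}\quad(0\le i\le m),\qquad Y_{b,i}=E^iQ_b^\circ E^{m-i}\quad(0<i<m).$$
The *certificates* are the polynomials $\{Y_{b,i},Y_{b,i}\}$, together with
$$c_0=(2m+1)\,r\operatorname{Tr}E^{2m}-2m\,r\operatorname{Tr}E^{2m+1},$$
$$c_b=\sum_{j=0}^{2m}r\operatorname{Tr}(\delta_bE^j\delta_bE^{2m-j})-2\sum_{j=1}^{2m-1}r\operatorname{Tr}(\delta_bE^jQ_b^\circ E^{2m-j})\qquad(b\in[d]).$$

By cyclicity, $\{X_{b,i},X_{b,i'}\}$ and $\{Y_{b,i},X_{b,i'}\}$ are equivalent to the terms $j=i+i'$ of the first and second sum respectively. Dropping the subscript $b$ on the frames and setting $i_j=\min(j,m-1)$, we get
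$$c_b\equiv\{X_0,X_0\}+\frac12\sum_{i=0}^{m-1}\{X_i+X_{i+1},X_i+X_{i+1}\}-2\sum_{j=1}^{2m-1}\{Y_{i_j},X_{j-i_j}\}.\tag{4}$$

Call a polynomial $g$ a *test* if it is symmetric, has degree at most $3m$, and satisfies $\|g\|_1\le r^3$.

**Assumption 7.1.** For parameters $\Lambda\ge1$ and $1/r\le\theta\le1$:

1. (Scaling) $\|Q_a\|\le1$, $\|Z_a\|\le\Lambda$, and $|\mathbb E_{a\in\mathcal I}\operatorname{tr}(Q_aZ_a)-1|\le\theta$.
2. (Frames) $E^m$, $X_{b,i}$ and $Y_{b,i}$ are $\Lambda$-frames, and $\|X_{b,i}^\sharp\|,\|Y_{b,i}^\sharp\|\le\theta$. There is a matrix $P$ of homogeneous polynomials of degree $m$ such that $P^\sharp=\mathrm{id}$, the difference $P-E^m$ is a $\theta$-frame, and $\|(P-E^m)^\sharp\|\le\theta$.
3. (Certificates) For each certificate $c$ there is a test $g$ with $\|c-g\|_{\rm sp}\le\theta$ and $\|\nabla g\|\le r^{-10}$.
4. (Gradients) For each word $w$ with $|w|\le3m$ there is a test $g$ with $\|g\|_{\rm sp}\le\Lambda$ and $\|\nabla(w-g)\|\le r^{-10}$.

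**Theorem 7.2.** *There are constants $C,C_m$ such that the following holds for large $r$. Suppose Assumption 7.1 holds with $C_m\Lambda^C\theta\le1$. Given the symmetrized traces up to length $3m$ with error $\eta\le(rd)^{-Cm}$, an algorithm running in time $(rd)^{O(m)}\operatorname{polylog}(1/\eta)$ finds $\widehat Q$ with $d_{\mathsf G}(Q,\widehat Q)\le(rd)^{O(m)}\eta$, with probability $1-o(1)$.*

In Sections 7.1–7.4, $\lesssim$ and $O(\cdot)$ hide factors $C_m\Lambda^{C'}$ with $C'$ absolute.

### 7.1 A Semidefinite Relaxation

**Program 1.** *Find a pseudo-trace $\tau$ with $|\tau(\bar w)-s_w|\le2\eta$ for all $|w|\le3m$.*

This is a semidefinite program of size $d^{O(m)}$, and the true trace $f\mapsto\operatorname{Tr}f_Q$ is feasible. Mixing in a little of the trace of free semicircular elements of norm $1/2$ gives a strictly feasible point. So the ellipsoid method applies.

Fix a feasible $\tau$. Put $\Delta(f)=\tau(f)-\operatorname{Tr}f_Q$ and $\Delta_{\max}=\max_{|w|\le3m}|\Delta(w)|$. Every test $g$ has $|\Delta(g)|\le3r^3\eta$.

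**Theorem 7.3.** *Under the hypotheses of Theorem 7.2, $\Delta_{\max}\le r^4\eta$.*

### 7.2 An Approximate Intertwiner

Let $S$ be the row of length $r^2$ with entries $S_{il}=\sqrt r\,P_{il}$. Since $P$ is a $2\Lambda$-frame, $S$ and $S^*$ are $O(1)$-bounded. For rows $X,X'$ of this shape and $B\in\mathbb R^{r\times r}$, write
$$(XB)_{jl}=\sum_iX_{il}B_{ij},\qquad[X,X']_{ij}=\sum_l\tau(X_{il}^*X'_{jl}).$$
Then $[XA,X'B]=A^\top[X,X']B$ and $\operatorname{Tr}([X,X']B)=\langle X,X'B\rangle_\tau$. In particular, $\|[X,X']\|_*\le\|X\|_\tau\|X'\|_\tau$. Define
$$\phi(B)=(SB)S^*=\{B^\top P,P\},\qquad h=\phi(I),\qquad\psi(f)=[S,fS],\qquad\Gamma_f=fS-Sf_Q .$$

The identity $P^\sharp=\mathrm{id}$ says that $(S_{il})_Q=e_ie_l^\top/\sqrt r$. Hence $\phi(B)_Q=B$, and the entries of $\Gamma_f$ vanish at $Q$. It also gives $\psi(f)=f_Q$ when $\tau$ is the true trace. We measure the error of $\tau$ by
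$$\mathcal E_1=\max_b\|\Gamma_{y_b}\|_\tau^2,\qquad\mu=\|1-h\|_\tau^2,\qquad\mathcal E=\mathcal E_1+\mu .$$

Next put $\Psi=\psi(1)$ and $D_b=\psi(y_b)-\frac12(Q_b\Psi+\Psi Q_b)$. The $D_b$ are symmetric, are linear in $\tau$, and vanish for the true trace. Expanding $P$ into words therefore gives
$$\|D_b\|_*\lesssim r^2\Delta_{\max}.\tag{5}$$

Finally, let $\operatorname{err}(f)=\psi(f)-\frac12(f_Q\Psi+\Psi f_Q)-\partial_Df$. It vanishes on constants and on letters. Expanding the definitions gives
$$[\Gamma_{f^*},\Gamma_g]=\psi(fg)-\psi(f)g_Q-f_Q\psi(g)+f_Q\Psi g_Q,$$
and we obtain the product rules
$$\Gamma_{fg}=f\Gamma_g+\Gamma_fg_Q,\qquad\operatorname{err}(fg)=f_Q\operatorname{err}(g)+\operatorname{err}(f)g_Q+[\Gamma_{f^*},\Gamma_g].\tag{6}$$

Call $f$ *tame* if it is $O(1)$-bounded, $\|f_Q\|\lesssim1$, and
$$\|\Gamma_f\|_\tau^2+\|\Gamma_{f^*}\|_\tau^2+\|\operatorname{err}(f)\|_*\lesssim\mathcal E_1 .$$

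**Lemma 7.4.** *Words of length at most $2m$ are tame. So is $\phi(B)$ for $\|B\|\le1$. Sums and products of two tame polynomials are tame.*

*Proof.* The first and last claims follow from (6). For a word $u$ it gives $\|\Gamma_u\|_\tau\le|u|\sqrt{\mathcal E_1}$ and $\|\operatorname{err}(u)\|_*\le|u|^2\mathcal E_1$.

By (2), $\phi(B)$ and $\phi(B)^*=\phi(B^\top)$ are splits of cost $O(1)$. For such a split $f$, (6) gives
$$\Gamma_f=\mathbb E_{i,j}T(i,j)\,u_i\Gamma_{v_j}+\mathbb E_i\Gamma_{u_i}A_i,$$
$$\operatorname{err}(f)=\mathbb E_jB_j\operatorname{err}(v_j)+\mathbb E_i\operatorname{err}(u_i)A_i+\mathbb E_{i,j}T(i,j)[\Gamma_{u_i^*},\Gamma_{v_j}].$$
The terms with side matrices are bounded by the side cost. The first term of $\Gamma_f$ has seminorm at most $\|T\|\max_j\|\Gamma_{v_j}\|_\tau$, by Section 5.2. Pairing the last term of $\operatorname{err}(f)$ with a contraction bounds its nuclear norm by $\|T\|\max_{i,j}\|\Gamma_{u_i^*}\|_\tau\|\Gamma_{v_j}\|_\tau$. ∎

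### 7.3 Linearizing the Pseudo-Trace

Define the second-order remainder
$$\Theta(f)=\tau(f)-\operatorname{Tr}f_Q-\operatorname{Tr}\partial_Df .$$
It is linear and respects $\equiv$.

**Lemma 7.5.** *If $u$ is tame and has degree at most $2m$, then $\Theta(u\,\phi(B))=-\mu\operatorname{tr}(u_QB)+O(\|B\|\mathcal E_1)$.*

*Proof.* For every $g$ we have $\operatorname{Tr}\psi(g)=\tau(gh)$. Apply this to $g=f(2-h)$ with $f$ tame. Then $g$ is tame, $g_Q=f_Q$, and $\partial_Dg=\partial_Df-f_Q\partial_Dh$. With $\Omega=\Psi-\partial_Dh$, we obtain
$$\tau(f)=\tau(f(1-h)^2)+\operatorname{Tr}(f_Q\Omega)+\operatorname{Tr}\partial_Df+O(\mathcal E_1).\tag{7}$$

Let $f=u\,\phi(B)$ with $\|B\|\le1$. Since $1-h$ vanishes at $Q$,
$$\tau(f(1-h)^2)=\langle(1-h)uSB,(1-h)S\rangle_\tau=\langle\Gamma_{(1-h)u}B,\Gamma_{1-h}\rangle_\tau=O(\mathcal E_1).$$

It remains to identify $\Omega$. Comparing (7) for $\phi(A)\phi(B)$ and $\phi(B)\phi(A)$ gives $|\operatorname{Tr}((AB-BA)\Omega)|\lesssim\mathcal E_1$ for all contractions $A,B$. Take $A$ to be Haar orthogonal and $B=A^\top N$, with $\|N\|\le1$. Then $AB-BA$ has mean $N-\operatorname{tr}(N)I$, so $\|\Omega-\operatorname{tr}(\Omega)I\|_*\lesssim\mathcal E_1$.

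Taking $f=1$ in (7) gives $\operatorname{Tr}\Omega=r-\mu+O(\mathcal E_1)$. Thus $\|\Omega-(1-\mu/r)I\|_*\lesssim\mathcal E_1$. Substituting this in (7) proves the lemma. ∎

Write $\tilde f=f-\phi(f_Q)$. For a word $u$ we have $\tilde u=u(1-h)+\Gamma_uS^*$, so $\|\tilde u\|_\tau^2\lesssim\mathcal E$.

**Lemma 7.6.** *A split $f$ with side cost $s$ satisfies $\Theta(f)=\mathbb E_{i,j}T(i,j)\,\tau(\tilde u_i\tilde v_j)+O(s\mathcal E)$. Consequently, $|\Theta(f)|\lesssim\|f\|_{\rm sp}\,\mathcal E$ for every $f$ of degree at most $4m$.*

*Proof.* We have
$$f=\mathbb E_{i,j}T(i,j)\,\tilde u_i\tilde v_j+\mathbb E_iu_i\phi(A_i)+\mathbb E_j\phi(B_j)\tilde v_j .$$
Each $\tilde u_i\tilde v_j$ vanishes to second order at $Q$, so $\Theta$ and $\tau$ agree on it. Lemma 7.5 bounds the other two terms. The main term is at most $\|T\|\max_{i,j}\|\tilde u_i\|_\tau\|\tilde v_j\|_\tau$ in absolute value. ∎

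For frames, put $\beta(X,X')=\tau(\{\tilde X,\tilde X'\})$, where the tilde acts entrywise. This is a positive semidefinite bilinear form. By (2) and Lemma 7.6, an $\alpha$-frame $X$ and an $\alpha'$-frame $X'$ satisfy
$$\beta(X,X)\lesssim\alpha^2\mathcal E,\qquad\Theta(\{X,X'\})=\beta(X,X')+O\big((\alpha\|X'^\sharp\|+\alpha'\|X^\sharp\|)\,\mathcal E\big).\tag{8}$$

### 7.4 Using the Certificates

*Proof of Theorem 7.3.* Put $\nu=\theta\mathcal E+r^3\eta+r^{-8}\Delta_{\max}$. Let $c$ be a certificate and $g$ its test. By Lemma 7.6 and (5),
$$|\Theta(c)|\le|\Theta(c-g)|+|\Delta(g)|+|\operatorname{Tr}\partial_Dg|\lesssim\nu.\tag{9}$$

**Bounding $\mathcal E_1$.** By (8) and (9), $\beta(Y_{b,i},Y_{b,i})\lesssim\nu$. Cauchy–Schwarz then gives $|\beta(Y_{b,i},X_{b,i'})|\lesssim\sqrt{\nu\mathcal E}$. Apply $\Theta$ to (4), use (8) and (9), and discard the nonnegative middle sum. This gives
$$\beta(X_{b,0},X_{b,0})\lesssim\nu+\sqrt{\nu\mathcal E}.$$
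The entries of $\Gamma_{y_b}$ are those of $\sqrt r\,\delta_bP$, and they vanish at $Q$. So $\|\Gamma_{y_b}\|_\tau^2=\beta(\delta_bP,\delta_bP)$. Since $\delta_bP-X_{b,0}$ is a $2\theta$-frame, (8) yields $\mathcal E_1\lesssim\nu+\sqrt{\nu\mathcal E}$.

**Bounding $\mu$.** Let $A=(2m+1)I-2mE$, so that $c_0=\{AE^m,E^m\}$. By (2),
$$c_0-\{AP,P\}=\{A(E^m-P),E^m\}+\{AP,E^m-P\}$$
has $\|\cdot\|_{\rm sp}\lesssim\theta$. Moreover, $\{AP,P\}=(2m+1)\phi(I)-2m\,\mathbb E_ay_a\phi(Z_a)$. Lemma 7.5 and Part 1 of the assumption give
$$\Theta(c_0)=-\mu+O(\mathcal E_1+\theta\mathcal E).$$
By (9), $\mu\lesssim\mathcal E_1+\nu$. Hence $\mathcal E\lesssim\nu+\sqrt{\nu\mathcal E}$, which implies $\mathcal E\lesssim\nu$.

**Conclusion.** For a word $w$ and its test $g$ from Part 4,
$$\Delta(w)=\Delta(g)+\Theta(w-g)+\operatorname{Tr}\partial_D(w-g)=O(\mathcal E+\nu).$$
Therefore $\mathcal E+\Delta_{\max}\lesssim\theta(\mathcal E+\Delta_{\max})+r^3\eta$. By hypothesis, the hidden factor is at most $1/(2\theta)\le r/2$. Rearranging proves the theorem. ∎

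### 7.5 Rounding

Below, $w,w'$ range over words of length $m$.

**Algorithm 1.**

1. Solve Program 1 and form $H=(\tau(w^*w'))_{w,w'}$.
2. Let the columns of $N$ be the top $r^2$ eigenvectors of $H$, scaled so that $N^\top HN=I$.
3. Draw $\xi\sim\mathcal N(0,I_{r^2})$ and put $f=\sum_w(N\xi)_w(w+w^*)$.
4. Let the columns of $F$ be the top $r$ orthonormal eigenvectors of $N^\top(\tau(w^*w'f))_{w,w'}N$.
5. Output $\widehat Q_b=F^\top N^\top(\tau(w^*y_bw'))_{w,w'}NF$ for each $b$.

*Proof of Theorem 7.2.* Here "close" means within $(rd)^{O(m)}\eta$. Define the linear map $V$ by $Ve_w=w_Q$. Since $P^\sharp=\mathrm{id}$, every matrix $A$ equals $Vv$ for some $v$ with $\|v\|_1\le2\Lambda\sqrt r\|A\|_F\le r\|A\|_F$. So $V$ has $r^2$ singular values that are at least $1/r$.

By Theorem 7.3, $H$ is close to $V^\top V$. Thus $\|N\|\le2r$, and $VN$ is close to an isometry $\iota:\mathbb R^{r^2}\to\mathbb R^{r\times r}$. In the coordinates given by $\iota$, the matrix in Step 4 is close to right multiplication by $A=\iota\xi+(\iota\xi)^\top$. Likewise, $N^\top(\tau(w^*y_bw'))N$ is close to left multiplication by $Q_b$.

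The eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ of $A$ have density proportional to $\prod_{i<j}|\lambda_i-\lambda_j|\,e^{-\sum\lambda_i^2/8}$. Condition on $\lambda_2,\dots,\lambda_r$, with $|\lambda_2|\le4\sqrt r$. Up to a constant factor, the density of $\lambda_1$ is then increasing on $[\lambda_2,\lambda_2+r^{-1/2}]$. Hence $\lambda_1-\lambda_2\ge1/r$ with probability $1-O(r^{-1/2})$.

Let $v$ be the top unit eigenvector of $A$. The top eigenspace of right multiplication by $A$ is $\{xv^\top:x\in\mathbb R^r\}$. By the Davis–Kahan theorem, $\iota F$ is close to an orthonormal basis $(o_iv^\top)_i$ of this space. In that basis, left multiplication by $Q_b$ has matrix $O^\top Q_bO$, where $O=(o_1,\dots,o_r)$. ∎

## 8 Smoothed Networks Meet the Deterministic Conditions

Let $G_a$ be independent symmetric Gaussian matrices with $\mathbb E\,G_{ij}G_{kl}=(\delta_{ik}\delta_{jl}+\delta_{il}\delta_{jk})/r$.

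**Lemma 8.1.** *Let $c>0$ be a sufficiently small constant, and let $\gamma\in(0,1]$ and $r^\gamma\le d\le r^3$. Suppose $Q_a=\bar Q_a+\sigma G_a$, where $\|\bar Q_a\|\le0.4$ and $r^{-c\gamma^2}/15\le\sigma\le0.1$. For large $r$, with probability $1-\exp(-\Omega(r^{c\gamma^2}))$, Assumption 7.1 holds with $m=O(1/\gamma)$, $\Lambda=r^{O(c\gamma)}$ and $\theta=\Lambda r^{-\gamma/4}$.*

Set
$$n=\lfloor r^{\gamma/2}\rfloor,\quad\zeta=n^{-1/2},\quad\ell=\lceil12/\gamma\rceil,\quad m=8\ell,\quad p=\lceil r^{c\gamma^2}\rceil,\quad Z_a=G_a/\sigma,\quad\mathcal I=[n].$$
Note that $n^\ell\ge r^5$ and $\mathbb E[Z_a\otimes Q_a]=\mathbb E[G_a\otimes G_a]$.

Write $X\prec\alpha$ if $\|X\|_{L^q}\le C_mq^{O(m)}\alpha$ for all $q\ge p$. This relation is preserved by averages, by maxima of $r^{O(m)}$ terms, and by products of two terms. A product of $O(m)$ norms $\|Z_a\|$ or $\|Q_a\|$ is $\prec1$.

### 8.1 Ring Polynomials

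Let $\mathcal I_1,\dots,\mathcal I_k\subseteq[d]$ be disjoint *groups* of size at least $n/(10m)$, and let $a_i$ be uniform in $\mathcal I_i$. A *ring polynomial* with $k$ *slots* is
$$f=r\,\mathbb E_a\,\mathcal R(a)\,w(a),\qquad\mathcal R(a)=\operatorname{Tr}(Z_{a_1}C_1\cdots Z_{a_k}C_k).$$

The *template* $w(a)$ is a word of length at most $2m+2$. It contains each $y_{a_i}$ once, in some fixed order, and its other letters are fixed and lie outside the groups.

The *insertions* $C_i$ are products of $O(m)$ factors in total. Each factor is either $Z_b$, $Q_b$ or $Q_b^\circ$ with $b$ outside the groups, or a contraction determined by the $G_b$ outside the groups. *Freezing* a slot at one value gives a ring polynomial with one slot fewer.

We call $f$ *aligned* if the cyclic order of the slots in the template is $(1,\dots,k)$ or its reverse. Otherwise it is *scrambled*. For $J\subseteq[k]$, let $\|\mathcal R\|_J$ be the norm of $\mathcal R$ as a bilinear form on $L^2(a_J)\times L^2(a_{J^c})$.

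**Lemma 8.2.** *If $|J|,|J^c|\ge\ell$, then $r\|\mathcal R\|_J\prec1$. If in addition $J$ is not an arc of the cycle $(1,\dots,k)$, then $r\|\mathcal R\|_J\prec\zeta$.*

*Proof.* Condition on the insertions. Write $G_a=(N_a+N_a^\top)/\sqrt{2r}$, where $N_a$ has independent standard Gaussian entries. This expands $\mathcal R$ into $2^k$ terms, and we apply Fact 5.3(2) to each.

The block matrix for $J'\subseteq[k]$ is a Kronecker product of the identity matrices of sizes $|\mathcal I_i|$ and the $C_i$. Each factor appears either as a matrix or flattened into a vector.

- The $i$-th identity is a matrix exactly when $i\in J\triangle J'$. Otherwise it has norm $|\mathcal I_i|^{1/2}$.
- $C_i$ is a matrix exactly when the edge $(i,i+1)$ lies in the boundary $\partial J'$. Otherwise it has norm at most $\sqrt r\|C_i\|$.

The normalization is $\sigma^{-k}(2r)^{-k/2}\prod_i|\mathcal I_i|^{-1/2}$. Hence
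$$r\|\mathcal R\|_J\prec\max_{J'}\ \zeta^{|J\triangle J'|}\,r^{1-|\partial J'|/2}.$$
If $J'$ is empty or full, its term is at most $r\zeta^\ell\le\zeta$. If $J'$ is a proper arc, the term is $\zeta^{|J\triangle J'|}$. In all other cases it is at most $1/r$. ∎

**Lemma 8.3.** *Let $k\ge2\ell+1$. If $f$ is scrambled, then $\|f_Q\|\prec\zeta$. If the template is $u_0y_{a_1}u_1\cdots y_{a_k}u_k$ and $C_i'=(u_i)_Q$, then*
$$\Big\|f_Q-\prod_{i<k}\operatorname{tr}(C_i^\top C_i')\cdot C_0'C_k^\top C_k'\Big\|\prec\zeta.\tag{10}$$

Every aligned polynomial takes this form after rotating, and possibly transposing, the trace in $\mathcal R$.

*Proof.* Freeze one slot, and cut the template after the first $\ell$ remaining slots. The value at $Q$ is a block row, times a flattening of $r\mathcal R$, times a block column. By Lemma 8.2 its norm is $\prec1$.

Given all groups but the $i$-th, $f_Q$ is an average of $|\mathcal I_i|$ independent matrices of this kind. By Fact 5.3(1), integrating out that group changes $f_Q$ by $\prec\zeta$. Telescoping over the groups and applying Jensen's inequality gives $\|f_Q-\mathbb Ef_Q\|\prec\zeta$, where $\mathbb E$ integrates out all the groups.

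We compute $\mathbb Ef_Q$ by Wick's formula. At each slot, the two indices of $Z_{a_i}$ are matched to those of $Q_{a_i}$ in one of two ways, with weight $1/r$. Each matching produces one open strand and some closed loops. A loop contributes a trace, which is at most $r$ times the norms along it.

Every loop uses at least one of the $k-1$ gaps between consecutive slots of the template. Since the prefactor is $r^{1-k}$, matchings with fewer than $k-1$ loops contribute $\prec1/r$. With exactly $k-1$ loops, each gap is paired with a ring edge joining the same two slots. This forces $f$ to be aligned and determines the matching. Its value is the main term of (10). ∎

**Lemma 8.4.** *If $k\ge4\ell+2$, then $\|f\|_{\rm sp}\prec1$. If in addition $f$ is scrambled, then $\|f\|_{\rm sp}\prec\zeta$.*

*Proof.* Let $J$ be an arc of size $s=\lfloor k/2\rfloor$ in the cyclic order of the template. Rotate the template and cut it after $J$. This gives a split with $\|T\|=r\|\mathcal R\|_J$. Each side matrix is the value at $Q$ of a ring polynomial in which the slots of $J$, or of $J^c$, have been frozen and deleted from the template. Lemmas 8.2 and 8.3 give the first claim.

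Two slots are adjacent in a cyclic order exactly when they lie in $s-1$ common arcs of size $s$. So these arcs determine the order up to reversal. If $f$ is scrambled, we may therefore choose $J$ not to be an arc of the ring. Then $\|T\|\prec\zeta$.

After freezing $J$ or $J^c$, at least two of the new insertions contain a frozen $Z_a$. If the remaining polynomial is scrambled, its value is $\prec\zeta$ by Lemma 8.3. If it is aligned, one of these two insertions appears in a normalized trace in (10). That trace has the form $\operatorname{tr}(Z_aB)$ with $B$ independent of $Z_a$, so it is $\prec1/r$. Hence every side matrix has norm $\prec\zeta$. ∎

The certificates involve *pooled* ring polynomials. In these, $k\in\{2m,2m+1\}$ and every $a_i$ is uniform in the same set $\mathcal I$. Their insertions and fixed letters involve only one index $b$, which may belong to $\mathcal I$.

**Lemma 8.5.** *Let $f$ be a ring polynomial with $k\ge m$, or a pooled one, with template $y_{a_1}\cdots y_{a_k}$. For $j\le2$, let $f^{+j}$ be the sum over all ways of inserting $j$ labeled copies of a fixed letter $y_b$ into the cyclic template. There is a symmetric $g$ of degree at most $k+j$ with $\|f^{+j}-g\|_{\rm sp}\prec\zeta$ and $\|g\|_1\prec r^2$.*

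*Proof.* Let $g$ be $\frac1{2(k+j)}$ times the sum over all orderings of the $k+j$ letters. The bound on $\|g\|_1$ follows from $|\mathcal R(a)|\prec r$. Modulo $\equiv$, the aligned orderings contribute exactly $f^{+j}$. For disjoint groups, Lemma 8.4 bounds the other orderings.

For a pooled scrambled polynomial, freeze every slot whose value equals $b$ or the value of another slot. The probability that at least $t$ slots are frozen is at most $C_m\zeta^t$. Given the frozen slots and their values, the remaining tuple is uniform among injective tuples of unused indices other than $b$. This law is a mixture of product laws on disjoint groups of size $\lceil n/(10m)\rceil$.

So the polynomial is an average of ring polynomials with disjoint groups. Those with no frozen slot are scrambled and contribute $\prec\zeta$. Those with between $1$ and $\ell-1$ frozen slots have seminorm $\prec1$ and total weight at most $C_m\zeta$. The rest have seminorm $\prec r^2$ and total weight at most $C_m\zeta^\ell\le C_mr^{-5/2}$. ∎

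From now on we convert these moment bounds into events. By Markov's inequality, $X\prec\alpha$ implies $X\le C_mp^{O(m)}\alpha$ except with probability $e^{-p}$. We use only $r^{O(m)}$ such bounds. We also assume that all $\|G_a\|\le3$, which fails with probability $e^{-\Omega(r)}$ and implies $\|Q_a\|\le1$. The notation $O^*(\cdot)$ hides factors $C_mp^{O(m)}=r^{O(c\gamma)}$.

### 8.2 The Transfer Operator

**Lemma 8.6.** *Parts 1 and 2 of Assumption 7.1 hold with $\Lambda=O^*(1)$ and $\theta=O^*(\zeta)$. Moreover, every certificate has gradient norm $O^*(\zeta)$.*

*Proof.* Consider the self-adjoint operator $\mathcal T(H)=\mathbb E_{a\in\mathcal I}Q_aHZ_a$ on $\mathbb R^{r\times r}$. Its mean is $H\mapsto\operatorname{tr}(H)I+H^\top/r$. Let $\Pi(H)=\operatorname{tr}(H)I$. We claim that
$$\|\mathcal T-\Pi\|\prec\zeta,\qquad\|\mathcal T(Q_b^\circ)\|\prec\zeta,\qquad\|\mathcal T^{m/2}(I)-I\|\prec\zeta.\tag{11}$$
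The first two bounds follow from Fact 5.3(1). For the second, condition on $G_b$ and drop the term $a=b$.

For the third, write $\mathcal T^{m/2}(I)=\mathbb E_w\,w_Qw_Z^\top$, where $w$ is a uniform word of length $m/2$ over $\mathcal I$. Words with a repeated letter have weight at most $C_m/n$. The others form a mixture over disjoint groups, as in Lemma 8.5. Integrating out one group at a time, as in Lemma 8.3, leaves $(1+1/r)^{m/2}I$ with error $\prec\zeta$.

**The top eigenvector.** By (11), $\mathcal T$ has one eigenvalue $\lambda=1+O^*(\zeta)$, and all the others are at most $n^{-1/4}$ in absolute value. Let $U$ be the top eigenvector, with $\|U\|_F^2=r$ and $\operatorname{tr}U=1-O^*(\zeta)$. For $j\ge m/2$,
$$\big\|\mathcal T^j-\lambda^jU\langle U,\cdot\rangle/r\big\|\le n^{-m/8}\le r^{-5}.\tag{12}$$
Applying (12) to $I$ and using (11) gives $\|U-I\|=O^*(\zeta)$.

For $X=\sum_wwM_w$, define the operator $\widehat X(H)=\sum_ww_QHM_w^\top$. The map $X\mapsto\widehat X$ is multiplicative, and $\widehat E=\mathcal T$. The entries of $X^\sharp$ are those of $r\widehat X$, rearranged. Comparing entries gives the rule
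$$\big\|\widehat X-V\langle V',\cdot\rangle/r\big\|=O(r^{-5})\ \Longrightarrow\ \|X^\sharp(A)-VAV'^\top\|_F=O(r^{-3})\|A\|_F.\tag{13}$$

**Frame bounds.** Apply (12) and (13) to the network $\sigma G$, whose base is zero. They give $\sigma^mr\,\mathbb E_w\langle A,w_Z\rangle^2\le2\|A\|_F^2$ for words of length $m/2$. So $E^{m/2}$ is an $O^*(1)$-frame. Each of $E^m$, $X_{b,i}$ and $Y_{b,i}$ contains it as a factor, so they are $O^*(1)$-frames too.

**Construction of $P$.** Let $\Xi=(E^m)^\sharp$. By (13), $\Xi$ is close to $A\mapsto\lambda^mUAU^\top$. So $\Xi$ and its adjoint are within $O^*(\zeta)$ of the identity, as maps for the operator norm and for the Frobenius norm. Take
$$P=\mathbb E_w\,w\,(\Xi^{-1})^\top(w_Z),\qquad w\text{ uniform of length }m\text{ over }\mathcal I .$$
Then $P^\sharp=\Xi\,\Xi^{-1}=\mathrm{id}$, and $P-E^m$ has the required properties.

**The maps $X^\sharp_{b,i}$ and $Y^\sharp_{b,i}$.** Suppose $i\le m/2$. Then (13) applies to $X_{b,i}$ and $Y_{b,i}$ with $V'=\lambda^{m-i}U$ and, respectively,
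$$V=\mathcal T^i(Q_bU-UQ_b),\qquad V=\mathcal T^i(UQ_b^\circ).$$
We have $\|\mathcal T(H)\|\le3\|H\|/\sigma$, and $i\ge1$ in the second case. So (11) and the bound on $U-I$ give $\|V\|=O^*(\zeta)$. For $i>m/2$, exchange the roles of $V$ and $V'$. This proves Part 2. Part 1 follows from $\mathbb E_a\operatorname{tr}(Q_aZ_a)=\operatorname{tr}\mathcal T(I)$.

**Gradients.** For $\{Y_{b,i},Y_{b,i}\}$ and $c_b$, use (1), (2) and (4). For $c_0$, note that $\operatorname{Tr}\big((r\operatorname{Tr}E^k)_Q\big)=r\operatorname{Tr}\mathcal T^k$. Given $D$ with all $\|D_a\|_*\le1$, let $\dot{\mathcal T}(H)=\mathbb E_aD_aHZ_a$. By (12),
$$\frac{\operatorname{Tr}\partial_Dc_0}{2m(2m+1)}=r\operatorname{Tr}\big((\mathcal T^{2m-1}-\mathcal T^{2m})\dot{\mathcal T}\big)=\lambda^{2m-1}(1-\lambda)\langle U,\dot{\mathcal T}(U)\rangle+O^*(r^{-2})=O^*(\zeta).\qquad∎$$

### 8.3 Cancelling Gradients

**Lemma 8.7.** *Let $\mathcal L\subseteq[d]$ be a fixed set that omits at least $mn$ indices. Suppose $f$ uses only letters from $\mathcal L$, and its coefficients depend only on $(G_b)_{b\in\mathcal L}$. Then there is a symmetric $g$ of degree at most $m+1$ with*
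$$\|g\|_{\rm sp}=O^*(\|\nabla f\|),\qquad\|g\|_1=O^*(r^2\|\nabla f\|),\qquad\|\nabla(f-g)\|=O^*(\zeta\|\nabla f\|).$$
*The letters and coefficients of $g$ involve only $\mathcal L$ and $mn$ further fixed indices.*

*Proof.* Normalize $\|\nabla f\|=1$ and put $B_b=\nabla_bf$. These matrices depend only on the $G$'s indexed by $\mathcal L$. Since $\operatorname{Tr}f_Q$ is invariant under rotating $Q$,
$$\sum_bQ_bB_b=\sum_bB_bQ_b.\tag{14}$$
The symmetric polynomial $\sum_b\operatorname{tr}(B_b)y_b$ matches the scalar parts of the $B_b$. After removing it, we may assume that each $B_b$ is traceless and $\sum_b\|B_b\|\le2$.

Choose $m$ groups of size $n$ outside $\mathcal L$, and set
$$f_b=r\,\mathbb E_a\operatorname{Tr}(Z_{a_1}\cdots Z_{a_m}B_b)\,y_{a_1}\cdots y_{a_m}.$$
Obtain $f'_{b,j}$ from $f_b$ by inserting the letter $y_b$ after $y_{a_j}$. Obtain $f''_{b,j}$ by inserting the matrix $Q_b$ after $Z_{a_j}$. Let
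$$F=\sum_b\sum_{j=1}^m(f'_{b,j}-f''_{b,j}).$$
By Lemma 8.4, $\|F\|_{\rm sp}=O^*(1)$. Since $\sum_jf'_{b,j}=f_b^{+1}$, Lemma 8.5 gives a symmetric $g$ with $\|F-g\|_{\rm sp}=O^*(\zeta)$ and $\|g\|_1=O^*(r^2)$. By (1), it remains to compute $\nabla F$. We use (10), whose errors add up to $O^*(\zeta)$.

**Old letters.** The letter $y_b$ occurs only in the $f'_{b,j}$. The main term of $\nabla_bf'_{b,j}$ is $B_b$ for $j=m$, and $\operatorname{tr}(B_b)I=0$ for $j<m$. So on these letters $\nabla F$ matches $\nabla f$.

**New letters.** Let $a\in\mathcal I_i$. In any of the polynomials above, let $C_e$ be the insertion after slot $e$. Let $C'_e$ be the value at $Q$ of the fixed word after that slot. Differentiating in $y_a$ freezes slot $i$ and opens the template there. By (10), the main term of the derivative is
$$\frac1n\prod_{e\ne i-1,i}\operatorname{tr}(C_e^\top C'_e)\cdot\operatorname{Tr}\big(D_a\,(C_i'C_i^\top)\,Z_a\,(C_{i-1}^\top C'_{i-1})\big),$$
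with indices taken modulo $m$.

This depends on edge $e$ linearly, and only through the pair $(C'_eC_e^\top,\,C_e^\top C'_e)$. For $j<m$, all these pairs agree for $f'_{b,j}$ and $f''_{b,j}$. For $j=m$, the last edge has the pairs $(Q_bB_b,B_bQ_b)$ and $(B_bQ_b,B_bQ_b)$ respectively, and all other edges have $(I,I)$. By (14), the two agree after summing over $b$. So all the main terms cancel. ∎

*Proof of Lemma 8.1.* It remains to verify Parts 3 and 4. Apply Lemma 8.7 to a polynomial $f$, then to the residual, and so on, for $m+1$ rounds. There are enough unused indices because $d\ge n^2$. For small $c$, each round multiplies the gradient norm by at most $n^{-1/4}$. So if $\|\nabla f\|\le3m$, the corrections sum to a symmetric $g$ with
$$\|g\|_{\rm sp}=O^*(\|\nabla f\|),\qquad\|g\|_1=O^*(r^2),\qquad\|\nabla(f-g)\|\le r^{-10}.\tag{15}$$
Taking $f$ to be a word proves Part 4.

For Part 3, we check that each certificate is equivalent to a combination of at most $C_m$ pooled polynomials $f^{+j}$, with coefficients at most $C_m$. This is immediate for $c_0$ and $\{Y_{b,i},Y_{b,i}\}$, with $j=0$. For $c_b$, put $k=2m$ and expand $\delta_b=y_bI-Q_b$.

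- The terms with no explicit $y_b$ are of the form $f^{+0}$.
- The terms with two copies of $y_b$ sum to $\frac1k(r\operatorname{Tr}E^k)^{+2}$.
- For the terms with one copy, put $L_j(B)=r\operatorname{Tr}(y_bE^jBE^{k-j})$. Then $L_0\equiv L_k$ and $\sum_{j<k}L_j(B)\equiv(r\operatorname{Tr}E^kB)^{+1}$. These terms sum to
$$-2\sum_{j=0}^kL_j(Q_b)-2\sum_{j=1}^{k-1}L_j(Q_b^\circ)\equiv-4\,(r\operatorname{Tr}E^kQ_b^\circ)^{+1}-\frac{2(k+1)}k\operatorname{tr}(Q_b)\,(r\operatorname{Tr}E^k)^{+1}.$$

By Lemma 8.5, each certificate is therefore within $O^*(\zeta)$, in $\|\cdot\|_{\rm sp}$, of a symmetric $g_0$ with $\|g_0\|_1=O^*(r^2)$. This $g_0$ involves only the indices $\mathcal I\cup\{b\}$. By Lemma 8.6 and (1), $\|\nabla g_0\|=O^*(\zeta)$. Apply (15) to $f=g_0$ to obtain $g_1$. Then $g_0-g_1$ is the required test. ∎

## 9 Putting the Pieces Together

**Theorem 9.1.** *There is an absolute constant $c>0$ with the following property. Fix $\gamma\in(0,1]$, let $r$ be large, and let $r^\gamma\le d\le r^3$. Let $Q$ be $\rho$-smoothed, with any base satisfying $\|\bar Q_a\|\le R$, where $Rr^{-c\gamma^2}\le\rho\le R$. With probability $1-\exp(-\Omega(r^{c\gamma^2}))$ over the smoothing, the following holds for every $\varepsilon\in(0,R]$.*

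*Given $r$, $R$, $\gamma$ and $\varepsilon$, an algorithm using $r^{O(1/\gamma)}(R/\varepsilon)^2$ samples and time outputs $\widehat Q$ with $d_{\mathsf G}(Q,\widehat Q)\le\varepsilon$, with probability at least $0.9$. The two transformations are then within $\varepsilon\sqrt{d(r+2)}$ in Wasserstein distance.*

*Proof.* Write $W_a/\sqrt r=G_a/\sqrt2+H_a$. Here $H_a$ is an independent symmetric Gaussian matrix with zero diagonal and off-diagonal variance $1/(2r)$. Condition on the $H_a$, which all have norm at most $3$ except with probability $e^{-\Omega(r)}$.

Divide the samples by $10R$. The rescaled network has the form in Lemma 8.1, with base $(\bar Q_a+\rho H_a)/(10R)$ and $\sigma=\rho/(10\sqrt2R)$. For small $c$,
$$C_m\Lambda^C\theta=r^{O(c\gamma)-\gamma/4}\le1 .$$
Now apply Lemma 6.1 and Theorem 7.2 with $\eta=r^{-O(m)}\varepsilon/R$. ∎

## A A Matching Information-Theoretic Lower Bound

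**Theorem A.1.** *There is an absolute constant $c>0$ with the following property. Fix $\gamma\in(0,1/10]$, and let $k=\lfloor1/\gamma\rfloor$ and $3\le d\le r^\gamma$. Let $Q$ be $1$-smoothed with base zero. Every estimator that uses at most $r^{k/5}$ samples has $d_{\mathsf G}(Q,\widehat Q)\ge c\sqrt r$ with probability $1-o(1)$.*

Write $Q(t)=\sum_at_aQ_a$. Call $Q$ *regular* if $\|Q(t)\|\le C|t|$ and $\|Q(t)\|_F^2\ge r|t|^2/2$ for all $t\in\mathbb R^d$. For each unit vector $t$, the matrix $Q(t)$ is distributed as $W_1/\sqrt r$. Since $d=o(r)$, a net argument shows that $Q$ is regular with probability $1-o(1)$.

Sort the regular networks into *classes* according to the values $\operatorname{Tr}w_Q$ for $1\le|w|\le k$, rounded to multiples of $r^{-k}$. There are at most $2d^k\le2r$ such words, so there are $\exp(O(kr\log r))$ classes.

**Lemma A.2.** *The transformations of two networks $Q,Q'$ in the same class have total variation distance $O(r^{-k/4})$.*

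*Proof.* Let $\Sigma$ be the covariance of $z$ under $Q$, so that $rI\preceq\Sigma\preceq O(r)I$. Apply the map $z\mapsto\Sigma^{-1/2}(z-\mathbb E_Qz)$ to both laws. Let $M,M'$ be the resulting moment generating functions, and put $A(\xi)=Q(\Sigma^{-1/2}\xi)$.

We have $\|A(\xi)\|=O(|\xi|/\sqrt r)$, and likewise for $Q'$. For complex $|\xi|\le2r^{1/8}$, the series (3) therefore gives
$$\log M(\xi)=\tfrac12\,\xi\cdot\xi+o(1),\qquad\log M(\xi)-\log M'(\xi)=O_k\big(r^{-k}+r^{1-3(k+1)/8}\big)=O(r^{-k/4}).\tag{16}$$

Put $\beta=r^{1/10}$. For real $s,t$ with $|s|\le2\beta$, let $B=(I-A(s))^{-1/2}A(t)(I-A(s))^{-1/2}$. Regularity gives $\|B\|^2=O(|t|^2/r)$ and $\|B\|_F^2=\Omega(|t|^2)$. By concavity of $\log(1+x)$,
$$|M(s/2+it)|^2=M(s/2)^2\det(I+4B^2)^{-1/2}\le e^{O(\beta^2)}(1+|t|^2/r)^{-\Omega(r)}.\tag{17}$$
The same bound holds for $M'$. In particular, the two laws have densities $\pi,\pi'$.

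By (16), each coordinate has a bounded exponential moment. Since $\beta/\sqrt d\ge r^{1/20}$, both laws give negligible mass to $\{|z|>\beta\}$. For $|z|\le\beta$ and $s\sim\mathcal N(0,I_d)$, we have $\mathbb E_s[e^{\langle s,z\rangle}\mathbf 1_{|s|\le2\beta}]\ge\frac12e^{|z|^2/2}$. Cauchy–Schwarz and Plancherel now give
$$\Big(\int_{|z|\le\beta}|\pi-\pi'|\Big)^2\le2(2\pi)^{-d/2}\,\mathbb E_s\Big[\mathbf 1_{|s|\le2\beta}\int|(M-M')(s/2+it)|^2\,dt\Big].$$

By (17), the range $|t|>r^{1/8}$ contributes $e^{-\Omega(r^{1/4})}$. On the remaining range, (16) bounds the integrand by $O(r^{-k/2})\,e^{|s|^2/4-|t|^2}$. Since $\mathbb Ee^{|s|^2/4}\int e^{-|t|^2}dt=(2\pi)^{d/2}$, the total is $O(r^{-k/2})$. ∎

*Proof of Theorem A.1.* By Lemma A.2, we may replace the samples by samples from a fixed representative of the class of $Q$. This changes the success probability by $o(1)$. The output then depends on $Q$ only through its class. So it suffices to show that, for every fixed $\widehat Q$,
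$$\Pr\big[Q\text{ is regular and }d_{\mathsf G}(Q,\widehat Q)\le c\sqrt r\big]\le e^{-r^2}.$$

Take a $c$-net of $O(r)$ in operator norm, of size at most $(3/c)^{r^2}$. On the event above, some $O$ in the net satisfies $\|Q_a-O\widehat Q_aO^\top\|_F=O(c\sqrt r)$ for $a=1,2,3$. For a fixed $O$, this confines a standard Gaussian vector of dimension $3r(r+1)/2$ to a ball of radius $O(cr)$. That has probability at most $(C'c)^{3r^2/2}$. For small $c$, a union bound over the net completes the proof. ∎
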